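\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{epigraph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{How Many Attributes Can the (Diamond) Paradox Survive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{whit} shows that hidden information design brings back the Diamond paradox: consumers do not search and get no surplus. We ask whether this remains true when the match value is a sum of $k$ independent, bounded attributes and a firm must use a separate, otherwise arbitrary, signal for each. We study symmetric equilibria with infinitely many firms. For uniformly distributed attributes, the paradox holds at every search cost if and only if $k\le 3$. The ``if'' part extends to all nondecreasing densities. For all densities that are continuous and positive near the top of the support, some equilibria approach the first-best consumer surplus as the search cost vanishes if and only if $k\ge 4$. The results rest on a sharp tail inequality for sums of independent posterior means that is true for three summands and false for four.
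\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83
\newpage

\setlength{\epigraphwidth}{2.5in}
\epigraph{Three is a magic number.}{Bob Dorough (Schoolhouse Rock!)}

\section{Introduction}

In \cite{diamond}, the smallest cost of visiting another store is enough to eliminate competition. A consumer pays for a visit only if she expects to gain from it, and a firm that has her in its store has no reason to leave her that gain.

\cite{wolinsky} escapes this conclusion by letting the consumer learn a match value that the firm does not see. Those who like the product a great deal keep a rent, and the prospect of the rent pays for search. \cite{whit} observes that the firm controls what its visitors learn. It will pool enthusiastic consumers with doubtful ones until the rent is gone, and the paradox returns.

That argument uses a signal about the \emph{overall} match. A test drive is more naturally described as several demonstrations: one of the handling, one of the seats, one of the sound system. The dealer decides how revealing each is, but it is the consumer who adds up her impressions. In this paper the match value is a sum of $k$ independent attributes, and each firm secretly chooses a price and one signal per attribute. Each signal is unrestricted, so the pooling deviation is available on every attribute, and offers that leave no rent remain feasible. We ask whether firms still want to make them. Throughout, there are infinitely many firms and equilibria are symmetric, though possibly mixed.

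The answer changes between three attributes and four. Theorem \ref{three} shows that if $k\le3$ and the attributes have nondecreasing densities, then at every search cost there is no active search and consumers get nothing. Theorem \ref{four} covers all densities that are continuous and positive near the top of their bounded supports. If $k\ge4$ and the search cost $c$ is small, there is an equilibrium with active search in which markups, and the consumers' loss relative to the first best, are $O(c^{1/(k+1)})$. If $k\le3$, both stay bounded away from zero in every equilibrium, however small $c$ is. Uniform attributes, with any weights, satisfy the assumptions of both theorems.

The intuition is as follows. With separate signals, the only way to leave no rent is to sell just to the consumers who receive the best news about every attribute. The firm could instead forgive one mediocre attribute. It then concedes a rent to those who need no forgiving, but it gains $k$ new ways to make a sale. At $k=4$ this first pays, by less than one percent. Most of our work goes into showing that at $k=3$ nothing pays: for uniform attributes, no signals, however fine or random, sell more than three pass/fail tests.

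The same divide appears when prices are advertised (Theorem \ref{posted}). Under the respective assumptions on the densities, active search at a common price above cost is impossible if $k\le3$. If $k\ge4$, any common markup in an interval is consistent with active search once $c$ is small.

Several papers restore search by changing what consumers know in advance or what it costs them to shop. In \cite{aw23,aw24} firms can advertise their signals. \cite{bk} add consumers who search for free, and \cite{hh} add a distribution of search costs that reaches zero; both hold prices fixed. Our consumers all have the same positive search cost and see no signal before they visit. In \cite{board}, sellers inform buyers about a common state, so a buyer may arrive with private beliefs. Ours arrive with none. It is also known that search survives when firms choose from a one-parameter family of match distributions \citep{bcc}. The restriction here is much weaker, and whether it matters depends on $k$.

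The single pass/fail test is the threshold disclosure of \cite{ar}. \cite{smolin} studies a monopolist with a multi-attribute product who can run joint experiments. The closest work on the signaling technology is \cite{parts}, in which one designer persuades a receiver with an exogenous decision rule about independent components. A firm's problem here, once its price and the consumer's continuation value are fixed, corresponds to their cutoff case.\footnote{We have seen only the statement of their model, and we use none of their results.} Our concern is whether exactly optimal signals leave the receiver a rent, and what that does to a market.

Finally, our inequality (Lemma \ref{ineq}) belongs to the study of extremal tails of independent sums, as in \cite{samuels} and \cite{sw}, with a convex-order constraint in place of their constraints on means. For one summand it is the Hardy--Littlewood bound \citep[see][]{bd}. Its proof splits a distribution where a majorization constraint binds, an idea from \cite{kms} and \cite{absy}. To our knowledge the inequality for three summands, and the threshold between three and four, are new.

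\section{Model}

There are infinitely many identical firms, as in Example 2.3 of \cite{whit}. Consumers are risk neutral, have unit demand and an outside option of $0$, and visit firms sequentially in random order. The first visit is free and each later one costs $c>0$.

A consumer's value for a product is $X_1+\dots+X_k$. The attributes $X_j$ are bounded and are independent of each other and across firms and consumers. Different attributes may have different distributions. Let $\bar x_j$ be the top of the support of $X_j$. Firms have marginal cost $\kappa\ge0$, and the first-best surplus is $W\coloneqq\sum_j\bar x_j-\kappa>0$. It is convenient to work with the \emph{shortfall} $D_j\coloneqq\bar x_j-X_j$, whose cdf is $G_j$. Put $\bar T\coloneqq\sum_j\E D_j$. We call the attributes
\begin{itemize}
\item \emph{monotone} if each $X_j$ is supported on an interval and has a nondecreasing density there;
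\item \emph{regular} if each $G_j$ is continuously differentiable on some interval $[0,\epsilon]$, with $G_j(0)=0$ and $g_j\coloneqq G_j'(0)>0$.
\end{itemize}

Each firm sets a markup $p\ge0$ and commits to $k$ signals. The realization $S_j$ of the $j$th depends only on $X_j$ and on independent noise. A consumer learns the markup, the signals and their realizations when she visits. Let $Y_j\coloneqq\E[D_j\mid S_j]$. Applying the usual characterization of posterior means to each attribute gives the following.

\begin{remark}
Choosing signals amounts to choosing $F=(F_1,\dots,F_k)$, where $F_j$ is a mean-preserving contraction of $G_j$. The $Y_j$ are independent with distributions $F_j$, and the set of feasible $F$ is weakly compact.
\end{remark}

Beliefs about unvisited firms are passive, so a consumer has a constant continuation value $z\ge0$ and never uses recall. As in \cite{whit}, she buys when indifferent. Write $w\coloneqq W-z$. She buys if and only if $\sum_jY_j\le T$, where $T\coloneqq w-p$ is the shortfall that she will tolerate. We call $(T,F)$ an \emph{offer}. Its \emph{demand} and \emph{rent} are
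\[
q(T,F)\coloneqq\P\Big(\sum_jY_j\le T\Big),\qquad r(T,F)\coloneqq\E\Big(T-\sum_jY_j\Big)_+ .
\]
Demand is upper semicontinuous and rent is continuous. Let $q^*(T)\coloneqq\max_Fq(T,F)$. An offer is \emph{optimal at $w$} if it maximizes profit per visitor, $(w-T)q(T,F)$. The maximum, $\Pi(w)$, is nondecreasing and $1$-Lipschitz. It is positive for $w>0$, since full disclosure sells at $T=w/2$. In particular, an optimal offer has $0\le T<w$ and maximizes demand given $T$.

A \emph{symmetric equilibrium} is a number $z\ge0$ and a distribution over offers that are optimal at $W-z$, such that
\[
\E\,r(T,F)\le c,\quad\text{with equality if }z>0. \tag{$\star$}\label{star}
\]
This forces $w>0$. Consumer surplus is $z+\E\,r(T,F)$. Search is \emph{active} if a positive fraction of consumers visit more than one firm, which requires equality in \eqref{star}.

The first lemma reduces the existence of such equilibria to a question about one firm.

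\begin{lemma}\label{exist}
Every symmetric equilibrium with $z>0$ has active search. If some offer that is optimal at $w_1\in(0,W)$ leaves rent at least $c$, then there is a symmetric equilibrium with $z\ge W-w_1>0$.
\end{lemma}

\begin{proof}
If $z>0$, offers with positive rent are made with positive probability. Suppose such an offer had demand $1$. Then $T>\E\sum_jY_j=\bar T$, and revealing nothing with tolerance $\bar T$ would earn more. So some consumers reject the first offer, and they search on because $z>0$.

For the second claim, note that a limit of offers optimal at $w_n\to w$ is optimal at $w$, because $\Pi$ is continuous and $q$ is upper semicontinuous. Let $w^*$ be the infimum of the $w\in(0,w_1]$ at which some optimal offer leaves rent at least $c$. Rent is at most $w$, so $w^*\ge c$. Taking limits from above and from below, we get two offers that are optimal at $w^*$, one with rent at least $c$ and one with rent at most $c$. A mixture of them satisfies \eqref{star} with $z=W-w^*$.
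\end{proof}

\subsection{Three or Fewer Attributes}

We start with a scale-free version of the uniform case. Call a finite measure $\nu$ on $\mathbb R$ with bounded support \emph{admissible} if
\begin{equation}\label{adm}
\int_Ay\,d\nu\ge\tfrac12\nu(A)^2\quad\text{for every Borel set }A .
\end{equation}
The distribution of a posterior mean of a uniform variable on $[0,1]$ is an example. It is enough to check \eqref{adm} on the half-lines $(-\infty,\theta]$, and \eqref{adm} is equivalent to
\begin{equation}\label{put}
\int(\theta-y)_+\,d\nu\le\tfrac12\theta_+^2\quad\text{for every }\theta .
\end{equation}
Indeed, if $(-\infty,\theta]$ has mass $u$ and satisfies \eqref{adm}, the left side of \eqref{put} is at most $\theta u-u^2/2\le\theta_+^2/2$. Conversely, \eqref{put} with $\theta=\nu(A)$ gives \eqref{adm}. An admissible measure is carried by $(0,\infty)$, and \eqref{put} with $\theta=2s$ gives
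\begin{equation}\label{hl}
\nu[0,s]\le\int_{[0,s]}\Big(2-\frac ys\Big)d\nu\le2s\qquad(s>0).
\end{equation}
Given admissible $\nu_1,\dots,\nu_k$, we write $\boldsymbol\nu$ for their product, and we abbreviate $y_1+\dots+y_k$ to $\Sigma y$. The next lemma describes the offers that leave no rent.

\begin{lemma}\label{norent}
Let $k\ge1$ and $T>0$. If $\boldsymbol\nu\{\Sigma y<T\}=0$, then $\boldsymbol\nu\{\Sigma y\le T\}\le(2T/k)^k$. Equality requires each $\nu_j$ to have an atom of size $2T/k$ at $T/k$ and no mass below it.
\end{lemma}

\begin{proof}
Suppose that $\boldsymbol\nu\{\Sigma y\le T\}>0$, and let $\ell_j$ be the bottom of the support of $\nu_j$. Then $\sum_j\ell_j=T$, and $\boldsymbol\nu\{\Sigma y\le T\}=\prod_j\nu_j\{\ell_j\}\le\prod_j2\ell_j$ by \eqref{hl}. The inequality of arithmetic and geometric means gives the rest.
\end{proof}

We want to drop the no-rent hypothesis when $k\le3$. For $k=3$, \eqref{put} and \eqref{hl} easily give the bound $T^3/3$, whereas we need $8T^3/27$. The next lemma closes this gap.

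\begin{lemma}\label{peel}
Let $K$ be nondecreasing and right-continuous, with $K=0$ on $(-\infty,0]$ and
\begin{equation}\label{K}
K(t)+\frac1t\int_0^tK(x)\,dx\le t^2\qquad\text{for }0<t\le2 .
\end{equation}
Then $\int K(1-y)\,d\nu(y)\le\gamma\coloneqq8/27$ for every admissible $\nu$.
\end{lemma}

\begin{proof}
For $a\ge0$ and $t>0$, define
\[
f_a(t)\coloneqq t^2-\int_{[0,a]}\Big(1-\frac xt\Big)dK(x).
\]
This function is convex in $t$. By \eqref{K}, $K(t)\le f_a(t)\le f_{a'}(t)$ whenever $a'\le a\le t\le2$. Also, \eqref{K} says that the derivative of $t\int_0^tK$ is at most $t^3$ almost everywhere, so
\begin{equation}\label{quarter}
\int(\theta-x)_+\,dK(x)=\int_0^\theta K(x)\,dx\le\frac{\theta^3}4\qquad(0\le\theta\le2).
\end{equation}

Let $T\le2$, and let $\nu$ be admissible and consist of atoms of sizes $u_1,\dots,u_N>0$ at $y_1<\dots<y_N<T$. Put $t_i\coloneqq T-y_i$ and $t_{N+1}\coloneqq0$. We prove by induction on $N$ that
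\begin{equation}\label{claim}
V(\nu,T)\coloneqq u_1f_{t_2}(t_1)+\sum_{i\ge2}u_iK(t_i)\le\gamma T^3 .
\end{equation}
Since $V(\nu,T)\ge\int K(T-y)\,d\nu$, this implies the lemma. To see why, restrict a general $\nu$ to $(0,1]$ and collapse its mass on each interval $((i-1)/n,i/n]$ to the barycenter. The resulting measure $\nu^n$ satisfies \eqref{put} by Jensen's inequality, and
\[
\int K(1-y)\,d\nu\le\int K(1+1/n-y)\,d\nu^n\le\gamma(1+1/n)^3 .
\]

If $N=1$, then $V=u_1t_1^2\le2y_1(T-y_1)^2\le\gamma T^3$. Now let $N\ge2$.

\medskip\noindent\emph{Step 1: making the first constraint bind.}
Let $U\coloneqq u_1+u_2$ and $\Delta\coloneqq u_1(y_2-y_1)$. For $v\in(0,U]$, form $\nu_v$ by replacing the first two atoms with mass $v$ at $y_2-\Delta/v$ and mass $U-v$ at $y_2$. Their total mass and first moment do not change. By the half-line criterion, $\nu_v$ is therefore admissible if and only if $y_2-\Delta/v\ge v/2$. This holds at $v=u_1$ and at $v=U$, and it fails for small $v$. So it holds with equality at some $v_0\in(0,u_1]$. The function
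\[
\phi(v)\coloneqq v\,f_{t_2}(t_2+\Delta/v)+(U-v)K(t_2)+\sum_{i\ge3}u_iK(t_i)
\]
is convex, because its first term is the perspective of a convex function. Hence $V(\nu,T)=\phi(u_1)\le\max\{\phi(v_0),\phi(U)\}$. The measure $\nu_U$ has $N-1$ atoms, and $f_{t_2}\le f_{t_3}$ on $[t_2,2]$, so $\phi(U)\le V(\nu_U,T)\le\gamma T^3$. It remains to bound $\phi(v_0)$.

\medskip\noindent\emph{Step 2: removing the first atom.}
Write $v=v_0$, $s\coloneqq T-v$ and $t\coloneqq T-v/2$. The first atom of $\nu_v$ has size $v$ and lies at $v/2$. Delete it and shift the other $N-1$ atoms to the left by $v$. The resulting measure $\nu'$ is admissible, because $v^2/2+m\ge(v+u)^2/2$ implies $m-vu\ge u^2/2$. In particular $0<t_2<s$. Let $R\coloneqq\int K(s-y)\,d\nu'$. Then
\[
\phi(v)=vt^2-\frac vt\int_{[0,t_2]}(t-x)\,dK(x)+R .
\]
We have two bounds on $R$. By induction, $R\le\gamma s^3$. By Fubini's theorem and \eqref{hl},
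\[
R=\int_{[0,t_2]}\nu'[0,s-x]\,dK(x)\le2\int_{[0,t_2]}(s-x)\,dK(x).
\]
Giving the second bound weight $\lambda\in[0,1]$, we obtain
\begin{equation}\label{mix}
\phi(v)\le vt^2+(1-\lambda)\gamma s^3+\int_{[0,t_2]}\Big[(2\lambda s-v)-\Big(2\lambda-\frac vt\Big)x\Big]dK(x).
\end{equation}

\medskip\noindent\emph{Step 3: choosing the weight.}
Both \eqref{quarter} and \eqref{mix} are homogeneous when $K$ is given degree two, so we may take $T=1$. Then $0<v<1$, $s=1-v$ and $t=1-v/2$.

Suppose first that $v\le4/7$. Take $\lambda=v/(2st)$, which is at most $1$ because $2st\ge30/49$. The integrand in \eqref{mix} equals $\frac{v^2}{st}(\frac s2-x)$, so by \eqref{quarter} the integral is at most $v^2s^2/(32t)$. Therefore
\[
\gamma-\phi(v)\ge\gamma(1-s^3)-vt^2+\frac{\gamma vs^2}{2t}-\frac{v^2s^2}{32t}
=\frac{v}{864\,t}\big(32-139v+174v^2-47v^3\big).
\]
The cubic is convex on $[0,1]$, and its tangent at $v=1/2$ is $(1-v)/4$. So it is positive.

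Suppose next that $v>4/7$. Take $\lambda=1$. The integrand is $(2-3v)-2sx/t$, and
\[
\gamma-vt^2=\frac{(2-3v)^2(8-3v)}{108}.
\]
If $v\ge2/3$, the integrand is nonpositive and we are done. Otherwise, \eqref{quarter} bounds the integral by $(2-3v)^3t^2/(16s^2)$. Since $v\ge4s/3$, we have $(2-3v)t=2s^2-v^2/2\le10s^2/9$. The integral is thus at most $(2-3v)^2(15t/2)/108$, and $15t/2<8-3v$. This proves \eqref{claim}.
\end{proof}

Here is the inequality behind our results.

\begin{lemma}\label{ineq}
Let $k\le3$ and $T>0$, and let $\nu_1,\dots,\nu_k$ be admissible. Then
\[
\boldsymbol\nu\{\Sigma y\le T\}\le(2T/k)^k,
\]
and equality implies $\boldsymbol\nu\{\Sigma y<T\}=0$.
\end{lemma}

\begin{proof}
If $k<3$, append $3-k$ measures, each a single atom of size $2T/k$ at $T/k$, and replace $T$ by $3T/k$. This reduces both claims to $k=3$. Dividing all locations and masses by $T$ preserves admissibility, so let $T=1$.

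Define $H(t)\coloneqq(\nu_1\otimes\nu_2)\{y_1+y_2\le t\}$ and $L(t)\coloneqq\int x(t-x)_+\,dH(x)$. Fix $t>0$. Apply \eqref{hl} to $\nu_1$ with $s=t-y_2$, and integrate over $y_2<t$ using \eqref{put}:
\[
\iint_{y_1+y_2\le t}\Big(1+\frac{t-y_1-y_2}{t-y_2}\Big)d\nu_1\,d\nu_2\le\int2(t-y_2)_+\,d\nu_2\le t^2 .
\]
Average this with the inequality obtained by exchanging the two indices. With $x=y_1+y_2$,
\[
\frac12\Big(\frac1{t-y_1}+\frac1{t-y_2}\Big)\ge\frac2{2t-x}\ge\frac1t+\frac x{2t^2},
\]
and so
\[
H(t)+\frac1t\int_0^tH(x)\,dx+\frac{L(t)}{2t^2}\le t^2 .
\]
Since $L$ is continuous and nondecreasing, $K\coloneqq H+L/16$ satisfies \eqref{K}. Lemma \ref{peel}, applied to $\nu_3$, yields
\[
\boldsymbol\nu\{\Sigma y\le1\}+\frac1{16}\int(y_1+y_2)(1-\Sigma y)_+\,d\boldsymbol\nu\le\frac8{27}.
\]
Both claims follow, because $y_1+y_2>0$ almost everywhere.
\end{proof}

We now return to the firm. For $u\in(0,1]$, let
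\[
m_j(u)\coloneqq\int_0^1G_j^{-1}(ux)\,dx
\]
be the mean shortfall among the fraction $u$ of consumers who like attribute $j$ best. A \emph{pass/fail test} with pass rate $a_j$ reveals only whether the consumer belongs to the best fraction $a_j$. By selling to those who pass all $k$ tests, a firm can secure demand
\[
B(T)\coloneqq\max\Big\{\prod_ja_j:\ a\in(0,1]^k,\ \sum_jm_j(a_j)\le T\Big\}.
\]

\begin{lemma}\label{passfail}
Let the attributes be monotone, $k\le3$ and $0<T<\bar T$. Then $q^*(T)=B(T)$, and every $F$ that attains $q^*(T)$ leaves zero rent.
\end{lemma}

\begin{proof}
Each $G_j^{-1}$ is convex, and hence so is $m_j$. Let $a$ attain $B(T)$. Maximizing $\sum_j\log a_j$ is a concave program that satisfies Slater's condition. Its multiplier is positive because $(1,\dots,1)$ is infeasible. So $\sum_jm_j(a_j)=T$, and for some $\beta>0$ each $a_j$ minimizes $m_j(u)-\beta\log u$ over $(0,1]$. The first-order condition and the convexity of $m_j$ give
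\[
m_j(u)\ge m_j(a_j)+\beta(u/a_j-1)\qquad\text{for all }u\in(0,1].
\]

Take any signals, and let $Z_j\coloneqq Y_j-m_j(a_j)+\beta$. On an event of probability $u>0$ that is determined by $Y_j$, the mean of $Y_j$ equals the mean of $D_j$, which is at least $m_j(u)$. The mean of $Z_j$ on that event is therefore at least $\beta u/a_j$. This says that $2\beta/a_j$ times the distribution of $Z_j$ is admissible. Moreover, $\sum_jY_j-T=\sum_jZ_j-k\beta$. Lemma \ref{ineq} gives
\[
q(T,F)\prod_j\frac{2\beta}{a_j}\le(2\beta)^k .
\]
That is, $q(T,F)\le B(T)$, and equality implies $\P(\sum_jY_j<T)=0$.
\end{proof}

The first theorem follows.

\begin{theorem}\label{three}
Let the attributes be monotone and $k\le3$. For every $c>0$ a symmetric equilibrium exists. In every symmetric equilibrium there is no active search, consumer surplus is $0$, and each firm earns the monopoly profit $\Pi(W)$ per visitor.
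\end{theorem}

\begin{proof}
Consider an offer that is optimal at some $w>0$. It has $T>0$, since otherwise it sells nothing. It has $T\le\bar T$, since revealing nothing already sells to everyone at $\bar T$. If $T<\bar T$, its rent is zero by Lemma \ref{passfail}. If $T=\bar T$, then $\sum_jY_j$ is almost surely at most its own mean, and the rent is again zero. So \eqref{star} holds if and only if $z=0$, and then it holds strictly.
\end{proof}

\subsection{Four or More Attributes}

Lemma \ref{ineq} is false for $k=4$.

\begin{example}\label{ex4}
Take four attributes that are uniform on $[0,1]$, and let $T=0.95$. By Lemma \ref{norent}, an offer that leaves no rent has demand at most $0.475^4<0.0510$.

Now let each signal report a grade: \emph{good} if $D_j\le0.3$, \emph{fair} if $0.3<D_j\le0.7$, and \emph{poor} otherwise. The expected shortfalls after the first two grades are $0.15$ and $0.5$. A consumer buys if she sees four good grades, or three good grades and one fair. Demand is
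\[
0.3^4+4\cdot0.3^3\cdot0.4=0.0513 .
\]
Hence every demand-maximizing choice of signals at this tolerance leaves a rent.
\end{example}

A demanding consumer buys only near the top of the support, where regular attributes are almost uniform. For $k\le3$, a limit argument would show only that her rent is small, which says nothing when $c$ is smaller still. The next lemma shows that the rent is exactly zero.

\begin{lemma}\label{top}
Let the attributes be regular. There are $T_0,\sigma>0$ such that, whenever $0<T\le T_0$ and $F$ attains $q^*(T)$,
\begin{enumerate}
\item $r(T,F)\ge\sigma T^{k+1}$ if $k\ge4$;
\item $r(T,F)=0$ if $k\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_n\to0$ and let $F^n$ attain $q^*(T_n)$. Put $g\coloneqq\prod_jg_j$. Let $\nu_j^n$ be the distribution of $Y_j/T_n$ under $F^n$, restricted to $[0,1]$ and divided by $g_jT_n$. By Jensen's inequality,
\[
\int(\theta-y)_+\,d\nu_j^n\le\frac{\E(\theta T_n-D_j)_+}{g_jT_n^2}\longrightarrow\frac{\theta_+^2}2 .
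\]
Taking $\theta=2$ shows that the total masses are eventually at most $3$. Along a subsequence, then, each $\nu_j^n$ converges weakly on $[0,1]$ to an admissible $\nu_j$, and the product measures converge too. Define
\[
P_n\coloneqq\boldsymbol\nu^n\{\Sigma y\le1\}=\frac{q^*(T_n)}{gT_n^k},\qquad
\rho_n\coloneqq\int(1-\Sigma y)_+\,d\boldsymbol\nu^n=\frac{r(T_n,F^n)}{gT_n^{k+1}} .
\]
We have $\limsup P_n\le\boldsymbol\nu\{\Sigma y\le1\}$ and $\rho_n\to\int(1-\Sigma y)_+\,d\boldsymbol\nu$.

\medskip\noindent\emph{Part 1.}
If the claim fails, the sequence can be chosen with $\rho_n\to0$. Then $\limsup P_n\le(2/k)^k$ by Lemma \ref{norent}. Fix a small $\epsilon>0$ and let $h=(1-\epsilon)8T_n/(19k)$. Grade the first four attributes as in Example \ref{ex4}, with cutoffs $3h$ and $7h$. Give each other attribute a pass/fail test with cutoff $19h/4$. Consider a consumer who passes these tests and has no poor grade and at most one fair grade. Her expected shortfall is at most $(1+o(1))19kh/8$, so she buys when $n$ is large. It follows that
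\[
\liminf P_n\ge\frac{513}{4.75^4}\,(1-\epsilon)^k\Big(\frac2k\Big)^k .
\]
Since $4.75^4<510$, this is a contradiction for small $\epsilon$.

\medskip\noindent\emph{Part 2.}
If the claim fails, the sequence can be chosen with $\rho_n>0$ for all $n$.

As $u\to0$, both $m_j(u)$ and $um_j'(u)=G_j^{-1}(u)-m_j(u)$ are asymptotic to $u/(2g_j)$. So $m_j^{-1}(y)\sim2g_jy$, and the elasticity of $m_j^{-1}$ lies in $[1/2,2]$ near $0$. For small $T$, $B(T)$ is the maximum of $\prod_jm_j^{-1}(\omega_jT)$ over positive weights $\omega_j$ that sum to one. Set $B_n(x)\coloneqq B(xT_n)/(gT_n^k)$. Then $B_n(1)\to(2/k)^k$ and, for large $n$ and $0<x\le k$,
\begin{equation}\label{elas}
\log\frac{B_n(x)}{B_n(1)}\le\psi(x-1),\qquad\text{where }\psi(e)\coloneqq\max\{2ke,\ ke/2\}.
\end{equation}

Because $P_n\ge B_n(1)$, the limit measures attain equality in Lemma \ref{ineq}. Hence $\rho_n\to0$. Writing $b=1/k$, Lemma \ref{norent} shows that $\nu_j$ has an atom of size $2b$ at $b$ and no mass below it. If $e=\nu_j(b,s]$, then \eqref{adm} gives $2b^2+es\ge(2b+e)^2/2$, so
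\begin{equation}\label{gap}
\nu_j(b,s]\le2(s-2b)_+ .
\end{equation}

Fix $\eta\in(0,1/18)$ and let $C\coloneqq[0,\min\{1,b+\eta\}]^k$. Define
\begin{align*}
\mu_n&\coloneqq\boldsymbol\nu^n(C), & \xi_n&\coloneqq\boldsymbol\nu^n(C\cap\{\Sigma y>1\}),\\
O_n&\coloneqq\boldsymbol\nu^n(\{\Sigma y\le1\}\setminus C), & \rho_n'&\coloneqq\int_C(1-\Sigma y)_+\,d\boldsymbol\nu^n ,
\end{align*}
so that $P_n=\mu_n-\xi_n+O_n$. We show that rent inside $C$ costs more sales than it can bring in outside $C$.

Let $x_n$ be the mean of $\Sigma y$ on $C$. Then $\mu_n(x_n-1)\le k\eta\xi_n-\rho_n'$. If $a_j$ is the probability that $Y_j/T_n$ lies in the $j$th side of $C$, then $\sum_jm_j(a_j)\le x_nT_n$, and so $\mu_n\le B_n(x_n)$. The function $\psi$ is increasing, positively homogeneous and subadditive. By \eqref{elas},
\[
\mu_n-B_n(1)\le\mu_n\log\frac{\mu_n}{B_n(1)}\le\psi(k\eta\xi_n-\rho_n')\le2k^2\eta\,\xi_n-\frac k2\rho_n'\le\xi_n-\frac12\rho_n' .
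\]
Together with $P_n\ge B_n(1)$, this gives
\begin{equation}\label{lower}
O_n\ge\rho_n'/2 .
\end{equation}

To bound $O_n$ from above, fix $\delta\in(0,b)$. Suppose that one coordinate is at most $b-\delta$ and the others are below $b+\min\{\eta,\delta/4\}$. Then $y\in C$ and $1-\Sigma y\ge\delta/2$. The condition on the other coordinates has measure at least $1/3$ for large $n$, since $(2b)^{k-1}\ge4/9$. Thus, for large $n$,
\begin{equation}\label{low}
\nu_i^n[0,b-\delta]\le6\rho_n'/\delta\qquad\text{for every }i .
\end{equation}
A point counted in $O_n$ has some coordinate $y_j>b+\eta$, which is impossible if $k=1$. There are three cases.
\begin{itemize}
\item $y_j\le3b/2$. This range of $y_j$ has mass $o(1)$ by \eqref{gap}, and another coordinate is at most $b-\eta/2$. By \eqref{low}, these points have measure at most $o(1)\rho_n'$.
\item $3b/2<y_j\le2b+\eta$. This range has mass at most $2\eta+o(1)$ by \eqref{gap}, and another coordinate is at most $b-b/4$. These points have measure at most $(\Lambda\eta+o(1))\rho_n'$, summed over $j$, where $\Lambda$ is an absolute constant.
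\item $y_j>2b+\eta$. Then $k=3$, and both other coordinates are at most $b-\eta$. For each $j$ these points have measure at most $3(6\rho_n'/\eta)^2=o(1)\rho_n'$.
\end{itemize}
So $O_n\le(\Lambda\eta+o(1))\rho_n'$. Choose $\eta$ with $\Lambda\eta<1/2$. For large $n$, \eqref{lower} then forces $\rho_n'=0$, and therefore $O_n=0$. Hence $\rho_n=0$, a contradiction.
\end{proof}

We can now say when cheap search can make the market competitive.

\begin{theorem}\label{four}
Let the attributes be regular.
\begin{enumerate}
\item If $k\le3$, there is a $\delta>0$ such that, for every $c>0$ and every symmetric equilibrium, markups are at least $\delta$ and consumer surplus is at most $W-\delta$.
\item If $k\ge4$, there is a constant $A$ such that, for all sufficiently small $c$, some symmetric equilibrium has active search, markups of at most $Ac^{1/(k+1)}$, and consumer surplus of at least $W-Ac^{1/(k+1)}$. If the marginal cost is high enough that $W\le T_0$, every symmetric equilibrium has these properties when $c$ is small.
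\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\le3$. If $z>0$, some optimal offer leaves a rent, so $w>T_0$ by Lemma \ref{top}. Every equilibrium therefore has $w\ge w_0\coloneqq\min\{T_0,W\}$. Each markup is at least the profit, which is at least $\Pi(w_0)>0$. By Jensen's inequality, consumer surplus is at most
\[
z+\E\Big(w-\sum_jD_j\Big)_+\le W-\E\min\Big\{w_0,\sum_jD_j\Big\}<W .
\]

Let $k\ge4$. There are $\alpha_1,\alpha_2>0$ with $\alpha_1T^k\le q^*(T)\le\alpha_2T^k$ on $[0,T_0]$. The lower bound comes from full disclosure, and the upper bound from $F_j(T)\le\E(2T-D_j)_+/T$. An offer that is optimal at $w\le T_0$ satisfies
\[
w\,\alpha_2T^k\ge\Pi(w)\ge\alpha_1(w/2)^{k+1},
\]
so $T$ is at least a fixed multiple of $w$. By Lemma \ref{top}, there is a constant $A$ such that every such offer leaves rent at least $(w/A)^{k+1}$. For small $c$, apply Lemma \ref{exist} with $w_1=Ac^{1/(k+1)}$. In the resulting equilibrium, markups are at most $w_1$ and consumer surplus exceeds $z\ge W-w_1$.

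Finally, if $W\le T_0$, then \eqref{star} gives $(w/A)^{k+1}\le c$ in every equilibrium. So $w\le w_1$, and $z>0$ when $c$ is small.
\end{proof}

Theorems \ref{three} and \ref{four} settle the uniform case: the paradox holds at every search cost if and only if $k\le3$. Theorem \ref{three} does need some assumption on the distributions.

\begin{example}\label{bern}
Let $k=2$ and $\kappa=0$, and let each attribute equal $1$ with probability $1/4$ and $0$ otherwise. Take $z=1/2$. As in Lemma \ref{norent}, an offer without rent sells only when both posterior means take their highest values $x_1,x_2\in[1/4,1]$, at the price $x_1+x_2-1/2$. By Markov's inequality, $x_j$ has probability at most $a_j\coloneqq1/(4x_j)$. Profit is then at most $(a_1+a_2)/4-a_1a_2/2$, whose maximum on $[1/4,1]^2$ is $3/16$. Full disclosure at the price $1/2$ earns $7/32$, which is more. So every optimal offer leaves a rent, and Lemma \ref{exist} gives active search for small $c$.
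\end{example}

\subsection{Advertised Prices}

Suppose now that consumers see all prices before they search, while signals stay hidden. In a \emph{common-price equilibrium}, all firms post the same markup $p>0$. Their signals, which may be drawn from a common distribution, maximize demand at $T=W-z-p$. Condition \eqref{star} holds, and no firm gains by posting another price. Following \cite{whit}, consumers may hold any belief about the signals of a firm that does so, and their beliefs about the other firms do not change.

\begin{theorem}\label{posted}
\leavevmode
\begin{enumerate}
\item If the attributes are monotone and $k\le3$, no common-price equilibrium has active search.
\item If the attributes are regular and $k\ge4$, then for each $p\in(0,\min\{W,\bar T\})$ and all sufficiently small $c$ there is a common-price equilibrium with markup $p$ and active search.
\end{enumerate}
\end{theorem}

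\begin{proof}
For the first part, if $T\ge\bar T$ then demand is $1$ and everyone buys at the first firm. If $T<\bar T$, the rent is zero by Lemma \ref{passfail} (trivially so if $T\le0$), and nobody pays for a second visit.

For the second part, take $T_1\in(0,T_0]$ such that $p+T_1<\min\{W,\bar T\}$ and $G_1$ has no atom in $[0,T_1]$. We first check that $q^*$ is continuous on $(0,T_1]$. It is nondecreasing and upper semicontinuous, so only left continuity is in doubt.

Take signals that attain $q^*(T)$. Add to the $j$th an independent alarm that rings with probability $\epsilon D_j/\bar d_j$, where $\bar d_j$ is an upper bound for $D_j$. Silence weakly lowers $Y_j$, and lowers it strictly unless the posterior was degenerate. The event that $\sum_jY_j=T$ and the first posterior is degenerate has probability zero, since it requires $D_1=T-\sum_{j>1}Y_j$. Under the new signals, the total expected shortfall is thus strictly below $T$ with probability at least $(1-\epsilon)^kq^*(T)$. Left continuity follows.

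Limits of demand maximizers are therefore demand maximizers. Let $c\le\sigma T_1^{k+1}$. By Lemma \ref{top} and the argument of Lemma \ref{exist}, with $T$ in place of $w$, there are a $T\in[c,T_1]$ and a mixture of demand maximizers at $T$ with mean rent $c$. Set $z=W-p-T$, which exceeds $\max\{0,W-\bar T\}$. Then \eqref{star} holds. Search is active, because $T<\bar T$ implies that demand is below $1$. Let consumers believe that a firm posting any other price reveals nothing. Such a firm offers them at most $W-\bar T<z$, so it is never visited.
\end{proof}

\section{Discussion}

A firm can hold its visitors to their continuation value with any number of attributes. What changes with $k$ is the cost of doing so. With a signal about the overall match, pooling removes the rent and raises sales at the same time. With separate signals, removing the rent means turning away everyone who falls short on a single attribute. For regular attributes and sufficiently demanding consumers, this is optimal with three attributes and not with four. Search can then be sustained without costless shoppers or advertised information.

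The second part of Theorem \ref{four} does not always eliminate the monopoly outcome. If the marginal cost is below the lowest possible value, revealing nothing and charging the mean value extracts the whole surplus when $z=0$, and this is an equilibrium for every $k$. With four regular attributes and cheap search it coexists with a nearly competitive equilibrium. Demanding consumers induce firms to use finer grades, and finer grades create the rents that make it worthwhile to be demanding. The monopoly outcome disappears when the product is worth its cost only to those who like it very much.

Two questions remain open. We have assumed infinitely many firms. With finitely many, consumers who leave may come back, so a firm no longer faces a single cutoff and Lemma \ref{ineq} does not apply directly. We have also not found the critical number of attributes for other distributions, such as those whose densities vanish at the top. Example \ref{bern} shows that outside our assumptions two attributes can be enough for active search.

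\end{document}
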